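# A characterization of forgetting in dense Binary Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Echo State Networks (bESNs) have sign neurons, fixed random weights in $\{-1,0,1\}$, and one scalar input shared by all neurons. We study how long they remember a uniformly random initial state, without mean-field assumptions. We take $N\to\infty$ neurons and a fixed link probability, and scale the weight asymmetry and the input so that both are comparable with the recurrent fluctuations. Under any bounded, non-constant i.i.d. input, however large its fixed gain, the network keeps order $N$ bits of its initial state for $e^{cN}$ steps. Two copies follow the annealed recursion, to any fixed accuracy, at every one of these steps. Under Gaussian white noise of variance $A^2$, the memory instead decays as $Nt^{-A^2+o(1)}$ for $t$ up to a small power of $N$, and all $2^N$ initial states merge within $N^{2/A^2+o(1)}$ steps. The power law follows from a formula that expresses the memory through the peaks of the input. All statements hold with high probability.

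## 1. Introduction

An Echo State Network (ESN) is useful only if its input eventually erases its initial state [2]. Verzelli, Livi and Alippi [1] introduced bESNs as a tractable model for the loss of this property at the Edge of Criticality (EoC). For the autonomous network they proposed the curve $k=1/(2d^2)$, where $k$ is the mean degree and $d$ the weight asymmetry. They argued that the variance of a driving signal shapes the EoC. They also pointed out that no theory of driven reservoirs was free of mean-field assumptions.

Such a theory is difficult because forgetting concerns long times. The weights are drawn once, and after many steps the state depends on all of them. Arguments that treat the weights as fresh at each step then lose their basis.

In this paper we overcome this obstacle for dense bESNs. The main result is that one random input bit per step, shared by all $N$ neurons, keeps the network on its annealed trajectory for exponentially long. Under a bounded random signal, the network therefore retains an extensive part of its initial state for $e^{cN}$ steps, on both sides of the proposed curve. We then show that forgetting is caused by the peaks of the input. For white noise this gives the variance a precise role: over a polynomial range of times, it is the exponent of a power law. It also shows that variance alone is not the right parameter. White noise erases the initial state in polynomial time, whereas a random $\pm A$ signal of the same variance needs at least exponential time.

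## 2. Background material

### 2.1. The annealed approximation

The annealed approximation [3, 4] redraws the weights at every step. It has been applied to driven threshold reservoirs [5], and mean-field theory predicts that dense networks of binary neurons are chaotic [6, 7]. Exponential lifetimes of chaos in autonomous sign networks were predicted through a Markov approximation in [8, 9].

The rigorous results we know for fixed weights cover much shorter horizons. These are logarithmic for Boolean networks [10], bounded for dense recurrent networks [11], and sublinear in $N$ for message passing with Gaussian matrices [12]. Exponential persistence is known for a surrogate of Boolean networks in which every node receives fresh randomness at every step [13, 14].

For sign neurons, the annealed recursion for the overlap of two states is
$$Q_{h,h'}(q)=\mathbb E\,\operatorname{sgn}(G+h)\operatorname{sgn}(G'+h'),$$
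where $G,G'$ are standard Gaussians with correlation $q$. Write $Q_h=Q_{h,h}$. Differentiating the bivariate normal distribution function gives
$$Q_h'(q)=\frac{2}{\pi}\frac{e^{-h^2/(1+q)}}{\sqrt{1-q^2}},\qquad Q_h(1)=1.\tag{1}$$

**Lemma 1.**

(a) For $0\le q<1$, we have $(1-q)Q_h'(q)\le\frac2\pi(1-Q_h(q))$.

(b) Fix $H$ and a sufficiently small $\rho>0$. For $|h|,|h'|\le H$, the map $Q_{h,h'}$ sends $[-1+\rho,1-\rho]$ into $[-1+3\rho,1-3\rho]$. Any composition of $n$ such maps is $\rho^{-1}(2/\pi)^n$-Lipschitz there.

(c) For $0\le D\le1$ and an absolute constant $c>0$,
$$\frac{1-Q_{h,h'}(1-2D)}2\ge\frac{c\sqrt D\,e^{-h^2/2}}{1+|h|},\qquad \frac{1-Q_h(1-2D)}2\le\sqrt D\,e^{-h^2/2}.$$

*Proof.* (a) Put $\vartheta=\arccos q\le\pi/2$. By (1), $1-Q_h(q)\ge\frac2\pi e^{-h^2/(1+q)}\vartheta$. The claim follows from $\tan(\vartheta/2)\le2\vartheta/\pi$.

(c) The upper bound follows by integrating (1). For the lower bound, disagreement of the two signs contains one of the events $\{G\ge-h>G'\}$ and $\{G'\ge-h>G\}$. Each has probability $(1-Q_h)/4$. Now integrate (1) over $[1-D/(1+h^2),1]$.

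(b) The Hermite expansion reads $Q_{h,h'}(q)=\sum_j\gamma_j(h)\gamma_j(h')q^j$. If $|q|\le\sqrt{ss'}$ with $s,s'\ge0$, Cauchy–Schwarz gives
$$|Q_{h,h'}(q)|\le\sqrt{Q_h(s)Q_{h'}(s')},\qquad |Q'_{h,h'}(q)|\le\sqrt{Q'_h(s)Q'_{h'}(s')}.$$
The first inequality and (c) give the inclusion. Next, iterate $s$ and $s'$ from $1-\rho$. By (a), the product of the derivatives along either orbit telescopes to at most $\rho^{-1}(2/\pi)^n$. ∎

### 2.2. Probabilistic tools

Besides the inequalities of Hoeffding and Bernstein, we use three facts.

* **Entropy inequality.** For probability laws $\hat p,p$, we have $\hat p(f)\le \mathrm{KL}(\hat p\|p)+\log p(e^f)$.
* **Talagrand's inequality [15].** Let $F$ be convex and 1-Lipschitz on $[-1,1]^N$, and let $r$ have independent coordinates in $[-1,1]$. Then $\mathbb P(|F(r)-\mathbb EF(r)|>s)\le Ce^{-cs^2}$.
* **Zaitsev's inequality [16].** Let $S$ be a sum of independent centred vectors of $\mathbb R^n$, each of Euclidean length at most $\tau$. Let $G$ be centred Gaussian with the same covariance. For a Borel set $E$ with $\lambda$-neighbourhood $E^\lambda$,
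$$\mathbb P(S\in E)\le\mathbb P(G\in E^\lambda)+Cn^{5/2}\exp\!\big(-c\lambda/(n^{5/2}\tau)\big).\tag{2}$$
The same holds with $S$ and $G$ exchanged.

The constants here are absolute. For bounded $n$, (2) is a uniform central limit theorem (CLT).

## 3. Binary echo state network

As in [1], the entries of $W$ are independent. They equal $0$ with probability $1-\alpha$ and $\pm1$ with probability $\alpha(\frac12\pm d)$. We fix $\alpha\in(0,1]$ and $\mu\in\mathbb R$, set $k=\alpha N$ and $d=\mu/(2\sqrt k)$, and study
$$x_{t+1}=\operatorname{sgn}\big(Wx_t+\sqrt k\,u_t\mathbf 1\big),\qquad \operatorname{sgn}0=1.$$
The curve $k=1/(2d^2)$ corresponds to $\mu^2=2$.

Write $\langle x,y\rangle=x\cdot y/N$, $\|x\|^2=\langle x,x\rangle$ and $m(x)=\langle x,\mathbf 1\rangle$. With $J=(W-\mathbb EW)/\sqrt k$, the dynamics becomes
$$x_{t+1}=\operatorname{sgn}(Jx_t+h_t\mathbf 1),\qquad h_t=u_t+\mu\, m(x_t).$$
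The entries of $J$ are centred, bounded by $C/\sqrt N$, and have variance $(1-\mu^2/N)/N$. For a row $w$, the field $w\cdot v$ is subgaussian at scale $C\|v\|$. The usual net argument gives a constant $B$ such that the operator norm satisfies $\mathbb P(\|J\|>B)\le e^{-10N}$.

Throughout, $x_0$ and $y_0$ are uniform on $\{\pm1\}^N$, and $x_0,y_0,W,u$ are independent. The copy $y_t$ uses the same weights and input, and has thresholds $h'_t$. We put $q_t=\langle x_t,y_t\rangle$.

The **memory** $I_t$ is the Shannon entropy of $x_t$ for given $W$ and $u$. It equals the mutual information between $x_0$ and $x_t$, and it is non-increasing. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### 3.1. Memory of the initial state

Call an input **dithered**, with constants $U,\Delta,p_0>0$, if $u_t=u_t^{\beta_t}$, where:

* the levels are deterministic, with $|u_t^0|,|u_t^1|\le U$ and $|u_t^1-u_t^0|\ge\Delta$;
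* given the earlier bits, the bit $\beta_t$ takes each value with probability at least $p_0$.

Mixtures of such inputs with common constants are also called dithered. One example is any bounded signal plus an arbitrarily small fixed multiple of independent random signs.

Every bounded, non-constant i.i.d. input is dithered, by the Bernoulli decomposition of [17]. Indeed, let $F$ be its quantile function. Let $s\in(0,1)$ be a jump of $F$ or, if there is none, a point that is the only preimage of its value. For $Y$ uniform on $(0,1)$, use the levels $F(sY)$ and $F(s+(1-s)Y)$ with probabilities $s$ and $1-s$. Their gap is at least $\min\{F(s+)-F(s/2),\,F((1+s)/2)-F(s-)\}>0$.

**Theorem 1 (bounded signals).** Fix $\alpha,\mu,U,\Delta,p_0$. There is $\rho>0$ such that for every $\varepsilon>0$ there are $c>0$ and an event $\Omega$, depending only on $W$ and holding w.h.p., with the following property. For any dithered input and large $N$, outside an event of probability at most $e^{-cN}$, $\Omega$ implies that for all $t\le e^{cN}$,
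$$|q_t|\le1-\rho,\qquad |q_{t+1}-Q_{h_t,h'_t}(q_t)|\le\varepsilon,\qquad |m(x_{t+1})-\operatorname{erf}(h_t/\sqrt2)|\le\varepsilon.\tag{3}$$
In particular, w.h.p. $I_t\ge cN/2$ for all $t\le e^{cN}$.

The next result measures the peaks of the input by
$$\lambda_s=\sum_{j=1}^s2^{-j}u_{s-j}^2,\qquad \Lambda_t=\max_{s\le t}\lambda_s.$$

**Theorem 2 (peak law).** There is $C=C(\alpha,\mu)$ such that for any deterministic input, w.h.p. uniformly in that input,
$$\big|\log(N/I_t)-\Lambda_t\big|\le C\big(1+\sqrt{\Lambda_t}\big)$$
for all $t\le N^{1/20}$ with $\Lambda_t\le\frac16\log N$.

**Theorem 3 (white noise).** Let the $u_t$ be i.i.d. $\mathcal N(0,A^2)$, with $A>0$ fixed.

(a) If $t\to\infty$ and $t\le N^\gamma$ for a fixed $\gamma<\min\{1/20,1/(6A^2)\}$, then $I_t=Nt^{-A^2+o(1)}$ in probability.

(b) For every $\varepsilon>0$, w.h.p. all $2^N$ initial states have merged by time $N^{2/A^2+\varepsilon}$.

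### 3.2. Querying the weights

We expose $J$ gradually, in the spirit of [18] but without relying on Gaussian weights. A **protocol** works in rounds. In each round it uses the earlier answers to choose a question, that is, a function of a row, and learns the value of this function on every row. Given all answers, the rows remain independent. Row $i$ then has a law $\nu_i$, which is the prior conditioned on its **cell**, the set of rows giving the same answers.

The **reading** $[y]_\tau$ is $y$ clipped to $[-1/\tau,1/\tau]$ and rounded to the nearest multiple of $\tau$.

A protocol is **short** if it has boundedly many rounds and each question is of one of two kinds. Either it has boundedly many values, or it is a field $w\cdot v$ with $\|v\|=1$, rounded without clipping to a fixed mesh. Let $\hat p$ be the empirical law of the $N$ answer strings. Let $p$ be the law of the string that an independent row would give to the questions actually asked.

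**Lemma 2.** For a short protocol and fixed $\kappa>0$,
$$\mathbb P\big(\|J\|\le B,\ \mathrm{KL}(\hat p\|p)>\kappa\big)\le e^{-\kappa N+o(N)},$$
uniformly over protocols with the same bounds and mesh.

*Proof.* We use the method of types. A list of strings $(\sigma_i)$ determines the questions. Its probability is therefore
$$\prod_ip(\sigma_i)=\exp\big(-N\operatorname{Ent}(\hat p)-N\,\mathrm{KL}(\hat p\|p)\big).$$
At most $e^{N\operatorname{Ent}(\hat p)}$ lists share the same $\hat p$.

It remains to see that there are $e^{o(N)}$ possible $\hat p$. With $n$ rounds, put $R=N^{1/(2n)}$. There are $O(\sqrt N)$ strings whose fields are all at most $R$ in modulus. When $\|J\|\le B$, only $O(N/R^2)$ rows give other strings, and each has $N^{O(1)}$ possibilities. ∎

## 4. Effects of perturbations on the mean dynamics

The binary state is chaotic, but we shall see that its conditional mean follows a stable map. Put $H=U+|\mu|$. All thresholds in Sections 4 and 5 lie in $[-H,H]$. Fix $\rho$ as in Lemma 1(b), small enough that also
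$$|Q_{h,h'}(1)|\le1-3\rho\quad\text{whenever }|h-h'|\ge\Delta.\tag{4}$$

Let $\phi(y,q)=\mathbb E\operatorname{sgn}(y+\sqrt{1-q}\,G)$. On $[-1,1]^N$ define
$$\Phi_h(z)=\phi\big(Jz+h\mathbf 1,\ \min\{\|z\|^2,1-\rho\}\big),$$
with $\phi$ applied coordinatewise. This is the zero-temperature form of the mean-field map of [19]. It is $C$-Lipschitz in $(z,h)$ when $\|J\|\le B$.

If $(Y,Y')$ is centred Gaussian with the Gram matrix of $(z,z')$ as covariance, then
$$\mathbb E\,\phi(Y+h,\|z\|^2)\,\phi(Y'+h',\|z'\|^2)=Q_{h,h'}(\langle z,z'\rangle).\tag{5}$$
Let $\operatorname{dev}(z,z')$ be the bounded-Lipschitz distance between the law of $(Y,Y')$ and the empirical law of the pairs $((Jz)_i,(Jz')_i)$.

A **reference state of age $n$** is a point $\Phi_{h_n}\circ\dots\circ\Phi_{h_1}(0)$. For fixed $n$, a short protocol computes all of them to any fixed accuracy, using fine readings and a fine grid of thresholds. Lemma 2, Pinsker's inequality and the CLT then show that w.h.p., uniformly over reference states of bounded age,
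$$\operatorname{dev}(c,c')=o(1),\qquad\langle\Phi_h(c),\Phi_{h'}(c')\rangle=Q_{h,h'}(\langle c,c'\rangle)+o(1).\tag{6}$$
By induction, $\|c\|^2\le1-3\rho+o(1)$, so the minimum in the definition of $\Phi$ is inactive near these states.

**Lemma 3.** There are $L$ and $\eta_0>0$ such that for each fixed $n$ the following holds w.h.p. For every reference state $c$ of age $n$, every $z\in[-1,1]^N$ with $\|z-c\|\le2\eta_0$, and every composition $\Phi^{(L)}$ of $L$ maps $\Phi_h$,
$$\|\Phi^{(L)}(z)-\Phi^{(L)}(c)\|\le\tfrac12\|z-c\|.$$

*Proof.* We choose $\kappa,L,\tau,\eta_0$ in this order, all independent of $n$. We work on the event where $\|J\|\le B$ and (6) holds. Let $c_s,z_s$ be the two orbits and $h_s$ their thresholds. Let $\chi_s$ be the deterministic limit of $\|c_s\|^2$, so that $\chi_{s+1}=Q_{h_s}(\chi_s)$.

*Linearization.* By the mean value formula, $z_L-c_L=\mathcal J(z-c)$, where $\mathcal J$ is the product of the linear maps
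$$v\mapsto\tilde a_s\odot Jv+\tilde a'_s\langle\tilde c_s,v\rangle,\qquad 0\le s<L.$$
Here $\odot$ is the coordinatewise product and $\tilde c_s=(z_s+c_s)/2$. The vectors $\tilde a_s,\tilde a'_s,\tilde c_s$ have entries bounded by $C$. They are within $C^L\eta_0$ of
$$a_s=\partial_y\phi(Jc_s+h_s\mathbf 1,\|c_s\|^2),\qquad a'_s=2\partial_q\phi(Jc_s+h_s\mathbf 1,\|c_s\|^2),\qquad c_s,$$
respectively. It suffices to show that $\|\mathcal J\|\le1/2$ for all these products.

*One independent row.* Fix $c\in[-1,1]^N$ with $q=\|c\|^2\le1-\rho$, and a unit vector $v$. Put
$$X=\partial_y\phi(w\cdot c+h,q)\,w\cdot v+2\partial_q\phi(w\cdot c+h,q)\langle c,v\rangle.$$
For a Gaussian row, differentiating (5) gives
$$\mathbb EX^2=Q_h'(q)+Q_h''(q)\langle c,v\rangle^2,\qquad\mathbb E[X\phi(w\cdot c+h,q)]=Q_h'(q)\langle c,v\rangle.\tag{7}$$

For our rows, (7) holds up to $o(1)$, uniformly in $c$ and $v$. To see this, note that at most $\sqrt N$ coordinates have $|v_j|>N^{1/4}$. Setting $c$ to zero there changes it by $o(1)$. These coordinates then add to $w\cdot v$ an independent centred term, which enters (7) only through its variance. The CLT and subgaussian tails handle the other coordinates.

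*One starting vector.* Fix $g\in\mathbb R^N$. An *advice* consists of $n+L$ thresholds on a fine grid, together with vectors $e_0,\dots,e_{L-1}$. Each $e_s$ has at most $\tau N$ nonzero entries, all in $\tau\mathbb Z\cap[-C,C]$. For $\tau$ small in terms of $\kappa$ and $L$, there are at most $e^{\kappa N/4}$ advices.

Given an advice, a short protocol first computes approximations $\hat c_s,\hat a_s,\hat a'_s$ from readings. We take the mesh and grid, depending on $n$, fine enough for accuracy $\eta_0$. The protocol then sets $v_0=g$ and
$$v_{s+1}=(\hat a_s+e_s)\odot\widehat{Jv_s}+\hat a'_s\langle\hat c_s,v_s\rangle,$$
where $\widehat{Jv_s}$ is $Jv_s$ rounded to mesh $\tau\|v_s\|$.

Choose $\eta_0$ so small that $\|\tilde a_s-\hat a_s\|\le\tau^{3/2}$. These two vectors then differ by more than $\tau$ in at most $\tau N$ coordinates. Hence every product $\mathcal J$ has an advice for which
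$$\|v_L-\mathcal Jg\|\le C^L\tau\|g\|\quad\text{for all }g.\tag{8}$$

Suppose that $\mathrm{KL}(\hat p\|p)\le\kappa$. Let $Z$ be the rounded field of $v_s/\|v_s\|$. By the entropy inequality and subgaussianity, $|\hat p(f)-p(f)|\le C\sqrt\kappa$ whenever $|f|\le C(1+Z^2)$. Splitting at $|Z|=\tau^{-1/4}$ shows in particular that
$$\|e_s\odot\widehat{Jv_s}\|^2\le C(\sqrt\tau+\sqrt\kappa)\|v_s\|^2.$$
Thus (7) gives, with $\zeta=C(\kappa+\tau)^{1/4}$,
$$\|v_{s+1}\|^2\le(Q'_{h_s}(\chi_s)+\zeta)\|v_s\|^2+C\langle\hat c_s,v_s\rangle^2,$$
$$|\langle\hat c_{s+1},v_{s+1}\rangle|\le Q'_{h_s}(\chi_s)|\langle\hat c_s,v_s\rangle|+\zeta\|v_s\|.$$
By Lemma 1(a), the quantity
$$\frac{\|v_s\|^2}{1-\chi_s}+C_1\frac{\langle\hat c_s,v_s\rangle^2}{(1-\chi_s)^2}$$
shrinks by a factor $3/4$ at each step, provided $C_1$ is large and $\zeta$ is small. This fixes $\kappa\le1$ independently of $L$, and yields
$$\|v_L\|\le C(3/4)^{L/2}\|g\|.\tag{9}$$

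Call $g$ *bad* if (9) fails for some advice. By Lemma 2, each $g$ is bad with probability at most $e^{-\kappa N/2}$. So w.h.p. the bad set has standard Gaussian measure at most $e^{-\kappa N/3}$.

*All starting vectors.* Let $\|v\|^2=\kappa/4$ and let $g$ be standard Gaussian. By Cauchy–Schwarz applied to the density of the shift, $g+v$ is bad with probability at most $e^{\kappa N/8-\kappa N/6}$. Hence there is $g$ with $\|g\|\le2$ such that neither $g$ nor $g+v$ is bad. By (8), (9) and linearity,
$$\|\mathcal Jv\|\le5\big(C(3/4)^{L/2}+C^L\tau\big).$$
This is at most $\|v\|/2$ for $L$ large and then $\tau$ small. ∎

A **$\delta_0$-orbit** is a sequence in $[-1,1]^N$ with $\|z_{s+1}-\Phi_{h_s}(z_s)\|\le\delta_0$.

**Corollary 4.** There is $C_0$ such that for each $\eta>0$ there are $\delta_0>0$ and a short protocol, consisting of readings of mesh at most $\eta$, with the following properties. The protocol produces a set $\mathcal C\subset[-1,1]^N$ of bounded size that contains $0$, and it reads $Jc$ for all $c\in\mathcal C$. On an event $\Omega$ holding w.h.p.:

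(i) $\|J\|\le B$, and $\|c\|^2\le1-2\rho$ and $\operatorname{dev}(c,c')\le\eta$ for all $c,c'\in\mathcal C$.

(ii) Every $\delta_0$-orbit, of any length, with $\operatorname{dist}(z_0,\mathcal C)\le\eta_0$ satisfies
$$\operatorname{dist}(z_s,\mathcal C)\le C_02^{-s/L}\operatorname{dist}(z_0,\mathcal C)+\eta.$$

*Proof.* Let $\mathcal C_n$ be the set of reference states of age $n$. Continue one of them for at most $L$ steps, and compare it with the orbit of $0$ under the last $n$ thresholds. By (6) and Lemma 1(b), their squared distance is at most $\rho^{-1}(2/\pi)^n+o(1)$.

Put $D_s=\operatorname{dist}(z_s,\mathcal C_n)$. Lemma 3 gives $D_{s+L}\le D_s/2+\zeta$ whenever $D_s\le2\eta_0$. Also $D_{s+j}\le C^LD_s+\zeta$ for $j\le L$. Here $\zeta$ is arbitrarily small for large $n$ and small $\delta_0$. Iterate these bounds, and let $\mathcal C$ be the approximation of $\mathcal C_n$ computed with a sufficiently fine mesh and grid. Zero thresholds give $0\in\mathcal C$. ∎

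## 5. Impact of a bounded signal

A single trajectory leaves the annealed dynamics with probability $e^{-cN}$ for a small $c$. This is not small enough for a union bound over all states. Many simultaneous failures are rare enough, however, much as in direct product arguments against advice [20]. We shall use this to show that every well-behaved pair has a short input word after which nothing can go wrong for order $N$ steps.

### 5.1. Newly revealed states

Fix a small $\theta>0$. A moment of a protocol is **spread** if:

* $\mathbb E[\|J\|^2\mid\text{answers}]\le B^2+1$;
* all but $\sqrt N$ of the cells have prior mass at least $e^{-\sqrt\theta N}$.

If each row has at most $e^{\sqrt\theta N/2}$ possible answer strings, then all moments are spread with probability at least $1-e^{-9N}$. The first condition follows from Doob's inequality for $\mathbb P(\|J\|>B\mid\text{answers})$, since $\|J\|^2\le CN$ always. For the second, fix a set $S$ of $\lceil\sqrt N\rceil$ rows and freeze the other rows. The answers of $S$ then determine all questions. So the probability that all final cells of $S$ are small is at most $e^{-\sqrt\theta N|S|/2}$, and we sum over $S$.

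Suppose that the next round reveals two states $x,y$, possibly equal, whose coordinates $x_i,y_i$ are answers of row $i$. Their **forecasts** $\bar x,\bar y,\bar q$ are the current conditional means of $x$, $y$ and $\langle x,y\rangle$. Put
$$\Sigma=\begin{pmatrix}1-\|\bar x\|^2&\bar q-\langle\bar x,\bar y\rangle\\ \bar q-\langle\bar x,\bar y\rangle&1-\|\bar y\|^2\end{pmatrix}.$$
Below, $P_V$ denotes orthogonal projection onto $V$.

**Lemma 5.** For every $\delta>0$ there is $c_\delta>0$ such that the following holds for every $K$, all small $\theta$ and large $N$. At a spread moment, suppose that the questions of the next several rounds are already determined and have at most $K$ joint outcomes, and that the first of these rounds reveals $x,y$. Let $V$ be a known subspace of dimension at most $K$.

There is an event determined by $x,y$, called an **accident**, of conditional probability at most $e^{-c_\delta N}$. Outside the accident and a further event of conditional probability at most $e^{-9N}$:

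(a) The quantities $|\langle x,y\rangle-\bar q|$, $|m(x)-m(\bar x)|$ and $\|P_V(x-\bar x)\|$ are at most $\delta$.

(b) Suppose that the moment after these rounds is spread, with row laws $\nu_i^+$. Then for all but $\delta N$ rows, the $\nu_i^+$-law of $(w\cdot(x-\bar x),\,w\cdot(y-\bar y))$ is within bounded-Lipschitz distance $\delta$ of $\mathcal N(0,\Sigma)$.

It is essential that $c_\delta$ does not depend on $K$.

*Proof.* The pairs $(x_i,y_i)$ are conditionally independent. Hoeffding's inequality, with a net of size $5^K$ in $V$, gives (a).

For (b), the operator norm bound shows that all but $\delta N/2$ of the laws have second moment at most $C/\delta$. By compactness, it suffices to compare characteristic functions at finitely many $\xi\in\mathbb R^2$, to an accuracy $\delta'$, on all but $\delta'N$ rows. These points and $\delta'$ depend only on $\delta$ and $B$.

Fix $\xi$, and put $r=\xi_1(x-\bar x)+\xi_2(y-\bar y)$. Its coordinates are independent, bounded and centred. Let $\sigma_j^2$ be their variances and $\sigma^2$ the average of these. Let $E$ range over the at most $K$ classes of rows defined by the pending questions, and set
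$$\psi_i(r,E)=\big|\nu_i(e^{\mathrm i w\cdot r}\mid E)-e^{-\sigma^2/2}\big|,\qquad\Psi(r)=\frac1N\sum_{i,E}\nu_i(E)\,\psi_i(r,E).$$

*The mean of $\Psi$ is small.* For any $v$ with entries $O(N^{-1/2})$, Taylor expansion gives
$$\mathbb E_re^{\mathrm iv\cdot r}=\exp\Big(-\tfrac12\sum_j\sigma_j^2v_j^2\Big)+o(1).$$
Take a row whose cell is not small, and draw $w,w'$ independently from $\nu_i$. Their joint density with respect to the prior is at most $e^{2\sqrt\theta N}$. Hoeffding's inequality therefore gives, with probability $1-o(1)$,
$$\sum_j\sigma_j^2w_j^2=\sigma^2+O(\theta^{1/4}),\qquad\sum_j\sigma_j^2w_jw_j'=O(\theta^{1/4}).$$
Expanding the square, with $v=w$, $w'$ and $w-w'$, yields $\mathbb E_r[\nu_i(E)\psi_i(r,E)]^2\le C\theta^{1/4}+o(1)$. Thus $\mathbb E\Psi\le CK\theta^{1/8}+o(1)$.

*$\Psi$ concentrates.* Draw $J'$ from $\bigotimes_i\nu_i$, and let $E'_i$ be the class of its $i$-th row. Then
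$$N\Psi(r)=\sup_s\ \mathbb E_{J'}\operatorname{Re}\sum_is_i(E_i')\big(e^{\mathrm i(J'r)_i}-e^{-\sigma^2/2}\big),$$
where the supremum runs over complex numbers $s_i(E)$ of modulus one. Each function in the supremum has gradient at most $C\sqrt N$ and Hessian of operator norm at most $B^2+1$. Hence $N\Psi(r)+C\,r\cdot r$ is convex and $C\sqrt N$-Lipschitz on a cube containing $r$.

Apply Talagrand's inequality to this function and to $r\cdot r$. For any $\delta''>0$ and small $\theta$, we obtain $\mathbb P(\Psi(r)>\delta'')\le Ce^{-c\delta''^2N}$, with $c$ independent of $K$. We include this event in the accident.

*The actual classes.* The classes $E_i$ of the true rows are conditionally independent, and $\nu_i^+=\nu_i(\cdot\mid E_i)$. For a fixed $r$ with $\Psi(r)\le\delta''$, the expected number of rows with $\psi_i(r,E_i)>\delta'$ is at most $N\delta''/\delta'$. This number reaches $\delta'N$ with probability at most $(e\delta''/\delta'^2)^{\delta'N}$. Choose $\delta''$ so that this is below $e^{-12N}$, and sum over the at most $4^N$ values of $r$. ∎

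### 5.2. Good pairs and safe pairs

By conditioning, we may assume that the input levels are deterministic. We choose constants in the following order, each sufficiently small or large in terms of the earlier ones.

1. Choose $\eta_1\le\eta_0$, small in terms of $\varepsilon,\rho,C_0$. Then choose $\eta_2$, and then $\eta$. Corollary 4 supplies $\mathcal C,\delta_0,\Omega$.
2. Choose $\delta$, and then an integer $b$ with $bc_\delta\ge10$.
3. Choose $M=2^{\ell_1}>b+2\cdot9^{2b}\eta_2^{-2}$, and large integers $\ell_2$ and $t_0$. Put $\ell=\ell_1+\ell_2$.
4. Choose $K$, and then $\theta$. Put $T=\lfloor\theta N\rfloor$.

Consider a pair of states at a given time. It is **regular** if (3) holds for both values of the next bit.

Its **test tree** is obtained by applying all $M$ words of length $\ell$ that end with $\ell_2$ zeros. Let $(x^j,y^j)$ be the leaves. Let $V$ be the span of the non-leaf states and of all vectors whose fields are read in Corollary 4. The pair is **good** if for all $j\ne j'$,
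$$|\langle x^j,y^j\rangle|\le1-\rho,\qquad\operatorname{dist}(P_Vx^j,\mathcal C)\le\eta_2,\qquad\langle P_V^\perp x^j,P_V^\perp x^{j'}\rangle\le\eta_2^2,\tag{10}$$
and the same holds for the $y^j$.

A pair is **safe** if every input word with length in $[t_0,T]$ takes it to a good and regular pair.

**Proposition 6.** Outside an event of probability at most $e^{-N}$, $\Omega$ implies that every good pair at every time $s\le e^N$ has a safe leaf.

*Proof.*

*Step 1: selecting leaves.* Let the pair be good, and put $r^j=P_V^\perp x^j$. If $n$ of these vectors have inner product above $\frac32\eta_2$ with one unit vector, then averaging them gives $\frac94\eta_2^2\le\eta_2^2+1/n$. So $n\le\eta_2^{-2}$.

Using a $1/4$-net, at most $9^{2b}\eta_2^{-2}$ of the $r^j$ have projection longer than $2\eta_2$ on any given subspace of dimension at most $2b$. The same holds for the $y^j$. We can therefore choose $b$ leaves greedily and relabel them so that, with $V_j=V+\operatorname{span}\{x^i,y^i:i<j\}$,
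$$\operatorname{dist}(P_{V_j}x^j,\mathcal C)\le3\eta_2,\qquad\operatorname{dist}(P_{V_j}y^j,\mathcal C)\le3\eta_2\qquad(j\le b).\tag{11}$$

If no leaf is safe, each selected leaf has a word witnessing this. There are at most $e^{4N}$ choices of the time, the pair, the $b$ leaves and their words. Fix one choice. It suffices to show that, outside an event of probability at most $e^{-8N}$, conditions $\Omega$, (10) and (11) force one of the $b$ words to end at a good and regular pair.

*Step 2: the protocol.* First run the protocol of Corollary 4. Then compute the test tree by sign questions.

Branch $j$ is a sequence of *layers*. These are the successive pairs obtained from leaf $j$ along its word, followed by the levels of the test tree of the final pair. A layer has at most $2M$ states, and it is revealed in one round by sign questions about its parents.

Reveal the first layers in the order $j=1,\dots,b$. After that, visit the unfinished branches cyclically. At each visit, read $[J\bar x]_\delta$ for the forecasts $\bar x$ of the branch's current layer, and then reveal its next layer.

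Consider the moment just before a layer is revealed. Every question asked from then until just before its successor is revealed concerns a state or forecast that is already known. Lemma 5 therefore applies to each pair of states in the layer. For a last layer, we use in Lemma 5 the subspace $V$ of the new test tree.

For small $\theta$, each row has at most $e^{\sqrt\theta N/2}$ possible answer strings. We discard the event that some moment is not spread, and the $O(N)$ exceptional events of probability $e^{-9N}$.

Each layer has an accident with conditional probability at most $4M^2e^{-c_\delta N}$, and there are at most $bN$ layers. Hence $b$ different layers have accidents with probability at most
$$(4bNM^2e^{-c_\delta N})^b\le e^{-9N}.$$
After discarding this event as well, some branch $j$ has no accident. We follow that branch.

*Step 3: its first layer.* Let $z=P_{V_j}x^j$ and $z'=P_{V_j}y^j$. By (11), they are within $3\eta_2$ of points $c,c'\in\mathcal C$. Before the first layer $(x_+,y_+)$ is revealed, only boundedly many questions have been asked. All of them concern fields of vectors in $V_j\cap[-1,1]^N$.

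For an answer string $\sigma$, define
$$f(\sigma)=\Big|\mathbb E[\operatorname{sgn}(w\cdot x^j+h)\mid\sigma]-\phi([w\cdot c]+h,\|c\|^2)\Big|,$$
where $[w\cdot c]$ is the reading contained in $\sigma$. For a Gaussian row, $w\cdot(x^j-z)$ is independent of all fields in $V_j$, so $f$ has mean at most $C\eta_2$.

This mean is a finite sum of absolute values of linear combinations of probabilities of answer strings. The CLT thus gives $p(f)\le C\eta_2+o(1)$ for our rows. It applies uniformly, because sign questions have variance close to one and the boundaries of readings avoid $0$.

By Lemma 2, we may assume $\mathrm{KL}(\hat p\|p)\le10$, at a cost of $e^{-9N}$ per branch. Since $0\le f\le2$, the entropy inequality gives $\hat p(f)\le C/\log(1/\eta_2)$. Thus $\|\bar x_+-\Phi_h(c)\|$ tends to zero with $\eta_2$. By Corollary 4(ii), $\Phi_h(c)$ is within $\eta$ of $\mathcal C$.

The same argument applies to $y_+$, and to the product of the two signs. For the product, $\phi$ is replaced by
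$$F(a,a')=\mathbb E\operatorname{sgn}(a+h+Z)\operatorname{sgn}(a'+h'+Z'),\tag{12}$$
where $(Z,Z')$ is centred Gaussian with the Gram matrix of $(x^j-z,\,y^j-z')$. Both variances are at least $\rho$, so $F$ is $C$-Lipschitz. By Corollary 4(i), the average of $F((Jc)_i,(Jc')_i)$ is within $C\eta_2$ of $Q_{h,h'}(\langle x^j,y^j\rangle)$.

By (10) and Lemma 1(b), for small $\eta_2$ the first layer satisfies
$$\operatorname{dist}(\bar x_+,\mathcal C)\le\eta_1,\qquad\operatorname{dist}(\bar y_+,\mathcal C)\le\eta_1,\qquad|\bar q_+|\le1-2\rho.\tag{13}$$

*Step 4: its later layers.* Let $x,y$ belong to one layer, with forecasts within a small distance $D$ of $\mathcal C$. Then the diagonal entries of $\Sigma$ are at least $\rho$. Let $x_+,y_+$ be children of $x,y$, with thresholds $h,h'$.

The readings determine $w\cdot\bar x$ and $w\cdot\bar y$ up to $\delta$, except in $O(\delta^2N)$ rows. By Lemma 5(b), the remaining parts of the fields are nearly $\mathcal N(0,\Sigma)$ in most rows. Therefore, for small $\delta$,
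$$\|\bar x_+-\Phi_h(\bar x)\|\le\delta_0,\tag{14}$$
and the left side tends to zero with $\delta$.

Likewise, in most rows the conditional mean of $x_{+,i}y_{+,i}$ is close to $F((J\bar x)_i,(J\bar y)_i)$, with $F$ as in (12) and covariance $\Sigma$. Since $\operatorname{dev}(\bar x,\bar y)\le\eta+CD$, averaging over the rows and using (5) gives
$$\bar q_+\approx Q_{h,h'}(\bar q),\qquad\langle\bar x_+,\bar y_+\rangle\approx Q_{h,h'}(\langle\bar x,\bar y\rangle),\qquad m(\bar x_+)\approx\operatorname{erf}(h/\sqrt2).\tag{15}$$
The errors tend to zero with $D+\eta+\delta$, uniformly in the later constants. The case of two children of one state is included, with $x=y$ and $\bar q=1$.

By induction, (13), (14) and Corollary 4(ii) show that the forecasts along each line of descent form a $\delta_0$-orbit. We have $D\le C_0\eta_1+\eta$ throughout, and $D\le2\eta$ from depth $t_0$ on. By (15) and Lemma 1(b), the bound $|\bar q|\le1-2\rho$ passes from two states to their children.

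With Lemma 5(a), this proves that the final pair of the word is regular. It also proves the first condition in (10) for the new test tree.

*Step 5: the remaining conditions.* Let $V$ now be the subspace of the new test tree. It contains $\mathcal C$. For a leaf state $x$, Lemma 5(a) and $D\le2\eta$ give
$$\operatorname{dist}(P_Vx,\mathcal C)\le\delta+2\eta\le\eta_2,\qquad\|P_Vx-\bar x\|\le\delta+4\eta.$$

Take two different leaves $x,x'$ descending from the same copy. When their lines split, the thresholds differ by at least $\Delta$. So (4) and (15) give $|\bar q|\le1-2\rho$ from then on.

During the last $\ell_2$ steps, $\bar q$ and $\langle\bar x,\bar x'\rangle$ both stay in $[-1+\rho,1-\rho]$. They follow the same recursion, up to an error $\zeta$ that tends to zero with $\eta+\delta$. Summing the Lipschitz constants of Lemma 1(b), we obtain
$$\langle P_V^\perp x,P_V^\perp x'\rangle\le\bar q-\langle\bar x,\bar x'\rangle+C(\eta+\delta)\le2\rho^{-1}(2/\pi)^{\ell_2}+C(\zeta+\eta+\delta)\le\eta_2^2.$$
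The final pair is therefore good. ∎

### 5.3. Exponentially long memory

*Proof of Theorem 1.* Regard $(x_0,y_0)$ as a first layer, revealed after the protocol of Corollary 4. Its forecasts are $\bar x=\bar y=0\in\mathcal C$ and $\bar q=0$. Its coordinates are independent, so the proof of Lemma 5 applies to it.

Run a single branch along any word of length at most $T$. It has an accident with probability at most $CNe^{-c_\delta N}$, and there are at most $2^{T+1}$ words. For small $\theta$, Steps 4 and 5 show the following on $\Omega$, outside an exponentially unlikely event: the initial pair is safe, and all its descendants up to depth $T$ are regular.

Fix such $W,x_0,y_0$, with $W$ also satisfying the conclusion of Proposition 6. Suppose that $t\le e^N$ is the first time at or after $t_0$ at which the pair is not both good and regular. Then $t>T$.

At each time $s\in[t-T+t_0,\,t-t_0-\ell]$, the pair is good. So some word of length $\ell$, determined by the past, leads to a safe pair. The input cannot have followed this word, because $t-(s+\ell)\in[t_0,T]$.

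The input has thus avoided a predictable word in each of $n=\lfloor(T-2t_0)/\ell\rfloor$ disjoint blocks. This has probability at most $(1-p_0^\ell)^n\le e^{-3cN}$ for some $c>0$. Summing over $t\le e^{cN}$, and decreasing $c$ if necessary, proves (3).

Finally, take $t=\lfloor e^{cN}\rfloor$. By Markov's inequality, w.h.p. $\mathbb P(x_t=y_t\mid W,u)\le e^{-cN/2}$. Since
$$I_t\ge-\log\mathbb P(x_t=y_t\mid W,u)\tag{16}$$
and $I_t$ is non-increasing, the memory bound follows. ∎

## 6. Impact of input peaks

### 6.1. Arbitrary signals

Let $D_s=(1-q_s)/2$ be the normalized Hamming distance of the two copies. Let $\pi_s=(1-Q_{h_s,h_s'}(q_s))/2$ be the annealed prediction for $D_{s+1}$.

**Lemma 7.** For a deterministic input, $s+1\le N^{1/20}$ and $a>0$, each of the events
$$\{\pi_s\ge a,\ D_{s+1}\le a/2\},\qquad\{\pi_s\le a,\ D_{s+1}\ge2a\}$$
has probability at most $\exp(-aN/8+CN^{4/5})$.

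*Proof.* Condition on $x_0,y_0$. Compute the two trajectories with $n=2(s+1)$ sign questions, and put $\lambda=N^{-1/4}$.

A row is *spoiled* at the first question for which $|w\cdot x+h|\le2\lambda$. At that point we end its string with a special symbol and sample the whole row from its conditional law, using an independent seed. Given the seeds, a list of strings $(\sigma_i)$ determines the trajectories, and it has probability $\prod_ip(\sigma_i)$.

The Gram matrix of the questions and their thresholds take at most $(N+1)^{n^2+n}$ values. Fix one. By (2) with $\tau=C\sqrt{n/N}$,
$$p(\sigma)\le p^*(\sigma):=\mathbb P(G\in E_\sigma^\lambda)+Ce^{-cN^{1/10}},$$
where $E_\sigma\subset\mathbb R^n$ is the set of field vectors producing $\sigma$. The measure $p^*$ depends only on the fixed data.

For unspoiled strings, the sets $E_\sigma^\lambda$ lie in distinct orthants around the thresholds. For strings spoiled at a given question, they are disjoint and lie in a slab of width $6\lambda$. There are at most $2^{n+1}$ strings in all.

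Let $f$ indicate disagreement of the last two answers, with either constant value $0$ or $1$ on spoiled strings. Then
$$\sum_\sigma p^*(\sigma)e^{\pm f(\sigma)}\le1+(e^{\pm1}-1)\pi_s+Cn\lambda.$$
Use the value $0$ for the lower tail and $1$ for the upper tail, and sum over all lists as in Chernoff's bound. The result follows because $1-e^{-1}-\frac12>\frac18$, $2-(e-1)>\frac18$ and $n\lambda N\le2N^{4/5}$. ∎

*Proof of Theorem 2.* Set $a_0^-=1/4$, $a_0^+=1$ and
$$a_{s+1}^\pm=\sqrt{a_s^\pm}\,\exp\big(-u_s^2/2\pm C_1(1+|u_s|)\big),$$
with $C_1$ large. By Cauchy–Schwarz, $|\log a_s^\pm+\lambda_s|\le C(1+\sqrt{\lambda_s})$. In the stated range, therefore, $Na_s^\pm\ge N^{5/6-o(1)}$ for all $s\le t$. This dominates the error term in Lemma 7.

*Lower bound.* By Lemma 1(c) and $|h_s-u_s|\le|\mu|$, the inequality $D_s\ge a_s^-$ implies $\pi_s\ge2a_{s+1}^-$. Lemma 7, and Hoeffding's inequality at time $0$, give
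$$\mathbb P(x_t=y_t)\le\exp\big(-cN\min_{s\le t}a_s^-\big).$$
Markov's inequality and (16) then give $I_t\ge\frac c2N\min_{s\le t}a_s^-$.

*Upper bound.* Choose $s\le t$ with $\lambda_s=\Lambda_t$. The history $(m(x_j))_{j<s}$ takes at most $R=(N+1)^t$ values. If the two copies have the same history, their thresholds agree. So Lemmas 1(c) and 7 and Markov's inequality show that, outside a set of $W$ of probability $e^{-N^{4/5}}$,
$$\mathbb P(\text{same history},\ D_s>a_s^+\mid W)\le e^{-N^{4/5}}.$$

Discard the histories of probability below $1/(NR)$. Their total probability is at most $1/N$. Given any other history, two conditionally independent copies have mean distance at most $2a_s^+$.

A bit with bias $p$ disagrees with an independent copy with probability $2p(1-p)\ge\min\{p,1-p\}$. Let $H_2$ be the binary entropy. Subadditivity and concavity give
$$I_t\le I_s\le\log R+\log2+NH_2\big(\min\{2a_s^+,\tfrac12\}\big)\le N\exp\big(-\Lambda_t+C(1+\sqrt{\Lambda_t})\big).$$
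The exceptional probabilities are small enough to sum over $t$. ∎

### 6.2. White noise

*Proof of Theorem 3.* (a) We have $\Lambda_t\ge\max_{s<t}u_s^2/2=(A^2+o(1))\log t$ in probability. For $0<\beta<A^{-2}$,
$$\mathbb Ee^{\beta\lambda_s}\le\prod_{j\ge1}(1-2^{1-j}\beta A^2)^{-1/2}<\infty.$$
A union bound gives the matching upper estimate for $\Lambda_t$. Now apply Theorem 2 conditionally on the input.

(b) Fix a small $\zeta>0$. Choose $\sigma_1>\dots>\sigma_R=1/N$ with $\sigma_{n+1}=\sigma_n^{2-\zeta}$, taking $R$ maximal subject to $\sigma_1\le1/\log\log N$. Then $R=O(\log\log N)$. Put $g_n=\sqrt{2(1+\zeta)\log(1/\sigma_n)}$.

W.h.p. the following two properties hold for all $n<R$.

1. *Fewer than $\sigma_{n+1}N/2$ rows have $(J\mathbf 1)_i<-g_{n+1}$.* By Bernstein's and Markov's inequalities, this fails with probability at most $2\sigma_{n+1}^{\zeta/2}$.
2. *For every $S$ with $|S|\le\sigma_nN$, fewer than $\sigma_{n+1}N/2$ rows have $(J\mathbf 1_S)_i>1$.* With $j=\lceil\sigma_{n+1}N/2\rceil$, Hoeffding's inequality bounds the failure probability by
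$$(e/\sigma_n)^{\sigma_nN}(eN/j)^je^{-cj/\sigma_n}\le e^{-c/(2\sigma_n)}.$$
Here we used $j/\sigma_n\ge\sigma_n^{1-\zeta}N/2$.

Both bounds sum over $n$ to $o(1)$. Assume also that $\|J\|\le B$.

From any state, an input of at least $|\mu|+2B/\sqrt{\sigma_1}$ leaves fewer than $\sigma_1N$ negative neurons. Next consider a state $\mathbf 1-2\cdot\mathbf 1_S$ with $|S|<\sigma_nN$. By the two properties, an input of at least $|\mu|+2+g_{n+1}$ leaves fewer than $\sigma_{n+1}N$ negative neurons. A block of $R$ such inputs therefore sends every state to $\mathbf 1$.

We have $1/\sigma_1\le(\log\log N)^2$ and
$$\sum_ng_n^2/2\le(1+\zeta)\frac{2-\zeta}{1-\zeta}\log N.$$
So a given block has this form with probability at least $N^{-(2+O(\zeta))/A^2-o(1)}$. For small $\zeta$, w.h.p. such a block occurs before time $N^{2/A^2+\varepsilon}$. ∎

## 7. Conclusions

In a dense bESN, one shared random bit per step is enough to make the annealed recursion valid for exponentially long. At the scale considered here, no fixed asymmetry and no bounded random signal erases the initial state in subexponential time. In particular, the curve $k=1/(2d^2)$ does not separate driven networks that forget from those that do not.

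The recursion for $m$ in (3) does have a bifurcation at zero input, located at $k=\pi/(8d^2)$. This suggests that the entropy indicator of [1] detects the onset of magnetization.

Forgetting is governed instead by the peaks of the signal. The variance of white noise enters because it sets how fast those peaks grow.

Our proofs do not cover bounded mean degree, and Theorem 1 does not cover purely deterministic signals. For white noise, the time at which all states merge is located only between two powers of $N$. Extrapolating Theorem 3(a) suggests $N^{1/A^2+o(1)}$, which we have not proved.
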